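# Conditional independence models which are generated by nested selection are chain graph models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generating processes built from freely chosen local mechanisms, latent variables, and selection steps which discard part of a sample and draw it afresh. Selection steps may be nested to any depth. For positive distributions on finite state spaces, we show that a model defined by conditional independence is generated by such a process if and only if it is a chain graph model under the Lauritzen–Wermuth–Frydenberg Markov property. Every other conditional independence model contains a distribution at total variation distance more than 1/33 from the output of every such process that entails its independences. We also give a complete graphical criterion for the independences entailed by a process.

## 1 Introduction

A graphical model is easier to interpret when some process is known to generate it. Richardson (2001) took the process to be a DAG under marginalizing and conditioning. He showed that, up to Markov equivalence, the only chain graphs obtained in this way are the recursive causal graphs. The simplest graph left out is

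$$\alpha\to b_1-b_2\leftarrow\beta .$$

Lauritzen and Richardson (2002) obtained all chain graphs as equilibria of feedback dynamics. Their discrete update rules are the conditionals of a single joint distribution, so they cannot be varied separately.

Conditioning discards an entire sample when it fails a test. Suppose instead that only part of the sample is discarded, as when a quota is filled within each stratum. Draw $\alpha$ and $\beta$, keep them, and redraw $b_1,b_2$ until tests on $\{\alpha,b_1\}$, $\{b_1,b_2\}$ and $\{b_2,\beta\}$ are all passed. Whatever the tests are, the result is Markov with respect to the graph above. Every chain graph model under the Lauritzen–Wermuth–Frydenberg (LWF) property arises like this. That observation is elementary, being a conditional form of the construction in Lauritzen (1999).

Our subject is the converse. We allow arbitrary latent variables and arbitrary nesting of selection steps, as in the nested conditioning of probabilistic programs (Stuhlmüller and Goodman, 2014). The main result, Theorem 4.6, concerns all models of positive discrete distributions defined by conditional independence, graphical or not. Among these, the LWF chain graph models are the only ones that such processes generate. This remains true if a fixed error is tolerated and a different process is used for each distribution, provided that each process entails the independences. In particular, the chain graph models of Cox and Wermuth (1993) and Andersson et al. (2001), and the models of ancestral graphs, are generated only when they coincide with an LWF model.

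The closest earlier result is due to Evans (2023). He showed that a discrete DAG model with latent variables, but without selection, is defined by equality constraints only if it equals a DAG model without latent variables. Wood and Spekkens (2015) showed that a DAG which entails the independences of a Bell experiment cannot violate a Bell inequality. Carey et al. (2025) study equivalence of DAGs with latent variables and one stage of selection.

The argument has two parts. Section 3 removes the nesting, and shows that each process has the independences of a chain graph with latent vertices. Section 4 shows that these vertices can be eliminated unless one of two obstructions is present, and that either obstruction yields a distribution which cannot be generated.

## 2 Basic concepts and definitions

Graphical terminology follows Lauritzen (1996). In a chain graph $\mathcal G$, a set is *ancestral* if it contains the parents and neighbours of its members, and $\mathrm{An}(Q)$ is the smallest ancestral set containing $Q$. The independence model $\mathfrak I(\mathcal G)$ consists of the statements $\langle X,Y\mid Z\rangle$ for which $Z$ separates $X$ from $Y$ in the moral graph $(\mathcal G_{\mathrm{An}(X\cup Y\cup Z)})^m$. We write $\mathfrak I[_L$ for the statements of $\mathfrak I$ that involve no vertex of $L$. Two vertices $u,v$ are *separable* in $\mathfrak I$ if some $\langle u,v\mid Z\rangle$ belongs to $\mathfrak I$, and *inseparable* otherwise.

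Every variable takes finitely many values, labelled by integers, but their number is not fixed in advance. A distribution is *positive* if its support is a Cartesian product. Distances and closures refer to total variation,

$$d(p,q)=1-\sum_x\min\{p(x),q(x)\}.$$

For a set $\Sigma$ of statements, $\mathcal P(\Sigma)$ is the class of positive distributions satisfying them.

A distribution *factorizes* according to $\mathcal G$ if it is a product of kernels $p(x_\tau\mid x_{\mathrm{pa}(\tau)})$, one for each chain component $\tau$, and each kernel is a normalized product of functions $\psi_F(x_F)$. Here $F$ runs over the complete sets of $(\mathcal G_{\tau\cup\mathrm{pa}(\tau)})^m$ that meet $\tau$. We use two standard facts (Frydenberg, 1990; Lauritzen, 1996, §3.2).

**(F1)** A distribution which is a product of non-negative functions on complete sets of an undirected graph satisfies every separation statement of that graph.

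**(F2)** A positive distribution satisfies $\mathfrak I(\mathcal G)$ if and only if it factorizes according to $\mathcal G$.

A *process* with input set $I$ is built by three rules, each vertex being drawn by just one instruction.

1. *Draw $v$ given $A$*, where $A\subseteq I$ and $v\notin I$.
2. *Run $\Pi_1$, then $\Pi_2$*. The inputs of $\Pi_2$ are $I$ and the vertices drawn by $\Pi_1$.
3. *Repeat $\Pi_1$ until $T_1,\dots,T_k$*. Each *test* $T_i$ is a set of inputs and vertices drawn by $\Pi_1$.

We call the third construction a *loop*. At each repetition the values drawn by $\Pi_1$ are discarded and the inputs are kept.

A *specification* assigns a state space to each vertex, an arbitrary kernel to each draw, and an arbitrary passing probability $t_i(x_{T_i})$ to each test. If $\Pi_1$ draws the set $W$ and has kernel $\kappa$, then the loop has kernel

$$\kappa(x_W\mid x_I)\prod_i t_i(x_{T_i})\Big/Z(x_I),$$

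where $Z(x_I)$ is the probability of acceptance. We require $Z(x_I)>0$ for all $x_I$.

Except when it is part of a larger process, a process has no inputs, and its vertices are divided into observed vertices $O$ and latent vertices $L$. The margins on $O$ of its specifications form the set $\mathcal M(\Pi)$ of distributions that it *generates*. Some states may have probability zero in the output; for instance, they may occur only in rejected samples.

Let $\mathfrak I(\Pi)$ be the set of statements satisfied by every member of $\mathcal M(\Pi)$. We say that $\Pi$ *entails* $\Sigma$ if $\Sigma\subseteq\mathfrak I(\Pi)$. Thus an entailed independence does not depend on any tuning of the mechanisms.

A process without loops is a DAG with latent variables. Enclosing it in a single loop gives a DAG under marginalizing and conditioning.

## 3 Markov equivalence of a process and a chain graph under marginalizing

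### 3.1 Removing the nesting

A *scheme* consists of a set of inputs, an ordered partition of the other vertices into *blocks*, and a list $\mathcal F_\tau$ of *factors* for each block $\tau$. A factor of $\tau$ is a set which meets $\tau$, and whose other members are inputs or lie in earlier blocks. Put $\mathrm{pa}(\tau)=\bigcup\mathcal F_\tau\setminus\tau$. Each factor is labelled *hard* or *soft*, subject to the following condition.

**(H)** The hard factors of $\tau$ cover $\tau\cup\mathrm{pa}(\tau)$, and their intersections with $\tau$ form a connected hypergraph.

The kernels of a scheme are the expressions

$$\prod_\tau\frac{\prod_{F\in\mathcal F_\tau}\psi_F(x_F)}{Z_\tau(x_{\mathrm{pa}(\tau)})}.\tag{1}$$

Here $\psi_F\ge0$ for hard factors, $\psi_F>0$ for soft factors, and the normalizers $Z_\tau$ are everywhere positive. For a scheme $\mathcal S$ on $O\cup L$ without inputs, $\mathcal M(\mathcal S)$ is the set of their margins on $O$.

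**Theorem 3.1** *For every process $\Pi$ there is a scheme $\mathcal S(\Pi)$ with the same inputs and vertices such that:*

(a) *the kernel of every specification of $\Pi$ is a kernel of $\mathcal S(\Pi)$;*

(b) *every kernel of $\mathcal S(\Pi)$ is the kernel of a specification of $\Pi$, in which the drawn vertices may have additional states of output probability zero.*

*In particular, $\mathcal M(\Pi)=\mathcal M(\mathcal S(\Pi))$ when there are no inputs.*

**Proof:** We use induction on the construction of $\Pi$. A draw of $v$ given $A$ has one block $\{v\}$, with the hard factor $A\cup\{v\}$. For two processes run in turn, concatenate the schemes. In (b), the second process treats each additional state of its inputs as some fixed original state.

Now consider a loop with body $\Pi_1$. Let $D$ be the smallest union of blocks of $\mathcal S(\Pi_1)$ such that $D\cup I$ contains all the tests and contains $\mathrm{pa}(\tau)$ for every block $\tau\subseteq D$. Form the new scheme in three steps.

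**Step 1** Collect the factors of the blocks in $D$. Add each test as a hard factor, and each set $\mathrm{pa}(\tau)$, for $\tau\subseteq D$, as a soft factor. Discard those that miss $D$.

**Step 2** Replace the blocks in $D$ by the connected components of $D$ under the hard factors.

**Step 3** Place the remaining blocks after these, unchanged.

By (H), an old block $\tau\subseteq D$ lies in one new block, together with $\mathrm{pa}(\tau)\cap D$. Hence each collected factor meets just one new block, to which we assign it, and (H) continues to hold.

For (a), multiply a kernel (1) of the body by the passing probabilities and normalize. The blocks outside $D$ sum to one, so their kernels are unchanged. For $\tau\subseteq D$, regard $1/Z_\tau$ as the function on the soft factor $\mathrm{pa}(\tau)$. Functions on discarded factors depend only on the inputs, and cancel. The rest splits over the new blocks and has the form (1).

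For (b), let functions $\phi_F$ define a kernel of the new scheme, and put $\phi_F=1$ on discarded factors. Call the given states *proper*. Treat the old blocks $\tau\subseteq D$ in order. Give each vertex of $\tau$ a *failure state* $\bot_z$ for every configuration $z$ of $\mathrm{pa}(\tau)$, proper or not. For $F\in\mathcal F_\tau$, define $\psi_F$ as follows.

- If $x_F$ is proper, then $\psi_F=\phi_F$.
- If $x_F$ is not proper and $F$ is soft, then $\psi_F=1$.
- If $x_F$ is not proper and $F$ is hard, then $\psi_F=0$ unless all vertices of $F\cap\tau$ are in one state $\bot_z$ with $z$ agreeing with $x$ on $F\setminus\tau$. In that case $\psi_F=w(z)$ for one chosen hard factor, and $\psi_F=1$ for the others.

Suppose the parents are in configuration $z$. By (H), a configuration of $\tau$ with non-zero weight is of one of two kinds. Either it is proper and so is $z$, or it is constantly $\bot_z$ and has weight $w(z)$. Put $w(z)=1$ when $z$ is not proper. Otherwise put

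$$w(z)=\frac{C}{\phi_{\mathrm{pa}(\tau)}(z)}-\sum_{x_\tau\text{ proper}}\ \prod_{F\in\mathcal F_\tau}\phi_F(x_F),$$

where $C$ is large enough to make every $w(z)$ non-negative. A proper configuration of $\tau$, given proper parents, then has probability

$$C^{-1}\phi_{\mathrm{pa}(\tau)}\prod_{F\in\mathcal F_\tau}\phi_F .$$

If any parent fails, all of $\tau$ fails. Blocks outside $D$ treat failure states as fixed proper states.

This defines a kernel of $\mathcal S(\Pi_1)$, so by induction the body realizes it. Let each test $T$ pass with probability proportional to $\phi_T$ on proper configurations, and with probability zero otherwise. By the definition of $D$, every failure reaches a test. The accepted samples therefore have the required kernel. □

**Corollary 3.2** *For every process $\Pi$ there is a process $\Pi'$ without nested loops such that $\mathcal M(\Pi)\subseteq\mathcal M(\Pi')\subseteq\overline{\mathcal M(\Pi)}$. For every chain graph $\mathcal G$ there is a process without latent vertices or nested loops whose positive distributions are exactly $\mathcal P(\mathfrak I(\mathcal G))$.*

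**Proof:** Given a scheme, use one loop for each block $\tau$. It draws the vertices of $\tau$ independently, and has the factors of $\tau$ as its tests. This process generates exactly the distributions (1) with all factors regarded as hard. Adding a small constant to each $\psi_F$ shows that these are limits of distributions with positive $\psi_F$, which gives the first claim. For the second, take the chain components as blocks and the complete sets in the factorization as factors, and apply (F2). □

### 3.2 The independence model of a process

A scheme $\mathcal S$ without inputs defines a chain graph $\mathcal G(\mathcal S)$. For each $F\in\mathcal F_\tau$, join the vertices of $F\cap\tau$ by undirected edges, and draw arrows to them from the vertices of $F\setminus\tau$. The chain components are the blocks.

For example, enclose the process of the Introduction in a second loop with the test $\{b_1\}$. Step 1 adds the soft factor $\{\alpha,\beta\}$, and the chain graph becomes an undirected four-cycle.

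Completeness of the LWF criterion for full chain graph models is due to Studený and Bouckaert (1998). A scheme may allow fewer interactions than its graph, so we need a separate argument.

**Theorem 3.3** *The statements satisfied by every member of $\mathcal M(\mathcal S)$ are those of $\mathfrak I(\mathcal G(\mathcal S))[_L$. Every other statement fails for a positive member. Consequently*

$$\mathfrak I(\Pi)=\mathfrak I\big(\mathcal G(\mathcal S(\Pi))\big)[_L .$$

**Proof:** Write $\mathcal G=\mathcal G(\mathcal S)$, take disjoint $X,Y,Z\subseteq O$, and let $A=\mathrm{An}(X\cup Y\cup Z)$. The margin of (1) on $A$ is the product over the blocks in $A$. Their factors and parent sets are complete in $(\mathcal G_A)^m$, so separation implies independence by (F1).

Conversely, suppose that $(\mathcal G_A)^m$ contains a path $v_0,\dots,v_k$ from $X$ to $Y$ whose interior avoids $X\cup Y\cup Z$. We may regard all factors as hard, because dependence survives adding a small constant to each $\psi_F$. The distributions (1) are then closed under two operations.

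- *Products.* Take two independent systems, and give each vertex its pair of values.
- *Copying.* If $u\to v$ or $u-v$, append a function of $x_u$ to the value of $v$. To do so, multiply a factor of the block of $v$ which contains $u$ and $v$ by an indicator. No normalizer changes.

For each $e=1,\dots,k$ we construct a positive system with values $\pm1$ in which $v_{e-1}$ and $v_e$ are dependent given any values of the rest of $A$. If they are adjacent in $\mathcal G$, use the single function $\exp(x_{v_{e-1}}x_{v_e})$. Otherwise $\mathcal G_A$ contains a path

$$v_{e-1}\to w_1-\dots-w_r\leftarrow v_e ,$$

and we put $\exp(x_sx_t)$ on each of its edges $st$. The only term of (1) involving both endpoints is then the normalizer, which is proportional to $1+(\tanh1)^{r+1}x_{v_{e-1}}x_{v_e}$.

Take the product of these $k$ systems, writing $x^e$ for the $e$th. Let $R$ be the list consisting of

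- the values $x^e_w$, for $w\in A\setminus\{v_{e-1},v_e\}$ and all $e$;
- the products $x^e_{v_e}x^{e+1}_{v_e}$, for $0<e<k$.

Given $R$, the joint table of $x^1_{v_0}$ and $x^k_{v_k}$ is proportional to a product of non-singular $2\times2$ matrices. So these two variables are dependent given $R$.

Each item of $R$ is a function of one vertex of $A$, so it can be copied along a path into $X\cup Y\cup Z$. After all items have been copied, the values at $X$, $Y$ and $Z$ are $(x^1_{v_0},R_X)$, $(x^k_{v_k},R_Y)$ and $R_Z$, where the three sublists cover $R$. If $\langle X,Y\mid Z\rangle$ held, weak union would make $x^1_{v_0}$ and $x^k_{v_k}$ independent given $R$. Hence it fails. □

## 4 Processes which are not Markov equivalent to a chain graph

This section is devoted to the following result.

**Theorem 4.1** *Let $\Pi$ be a process such that $\mathfrak I=\mathfrak I(\Pi)$ is not the independence model of a chain graph on $O$. Then some distribution in $\mathcal P(\mathfrak I)$, with all variables binary, is at distance more than $1/33$ from every distribution generated by any process that entails $\mathfrak I$.*

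A statement $\langle X,Y\mid Z\rangle$ *splits* a set $C$ if $C\subseteq X\cup Y\cup Z$ and $C$ meets both $X$ and $Y$. A set is *unsplit* in $\mathfrak I$ if no statement of $\mathfrak I$ splits it. An *obstruction* in $\mathfrak I$ is a set $B$ of one of two kinds.

**(O1)** $B$ is unsplit, and is the union of disjoint non-empty sets $B_1,B_2$ such that each vertex of $B_1$ is separable from each vertex of $B_2$.

**(O2)** $B$ consists of four vertices $a,b,c,d$. The pairs $a,d$ and $b,c$ are separable, and every set $C$ with $\{c,d\}\subseteq C\subseteq B$ is unsplit.

These play the roles that discriminating paths and collider paths play in Evans (2023). They depend on $\mathfrak I$ alone, which allows us to treat all processes entailing $\mathfrak I$ at once.

### 4.1 Marginalizing chain graphs

Call a chain graph on $O\cup L$ *normal* if no latent vertex has a parent or a neighbour. Let $\mathcal M(\mathcal G)$ be the set of margins on $O$ of positive distributions that factorize according to $\mathcal G$. The next lemma adapts a reduction for DAGs from Evans (2016).

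**Lemma 4.2** *For every process $\Pi$ there is a normal chain graph $\mathcal G$ with $\mathfrak I(\Pi)=\mathfrak I(\mathcal G)[_L$ and $\mathcal M(\Pi)\subseteq\overline{\mathcal M(\mathcal G)}$.*

**Proof:** Start from $\mathcal S(\Pi)$ with all factors regarded as hard. Let $l$ be a latent vertex in a block $\tau$. Let $N$ be the union of the factors of $\tau$ containing $l$, with $l$ removed. Make three changes:

- move $l$ to a new first block, with the single factor $\{l\}$;
- replace the factors of $\tau$ containing $l$ by $N$, or delete $\tau$ if it is now empty;
- add $N$ to each factor of a later block that contains $l$.

We claim that the closure of $\mathcal M(\mathcal S)$ is unchanged.

Given functions for the old scheme, let $\Psi(x_l,x_N)$ be the product of those on the replaced factors, and put $\psi_N=\sum_{x_l}\Psi$. Take the new value of $l$ to be a random function $\rho$ such that $\rho(z)$ has law $\Psi(\cdot,z)/\psi_N(z)$ whenever $\psi_N(z)>0$. Later factors use $\rho(x_N)$ in place of $x_l$. The margin on $O$ is preserved.

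Conversely, take positive functions for the new scheme, and let $\mu$ be the law of $l$. In the old scheme, give $l$ the values $(y,z)$, where $y$ is a new value of $l$ and $z$ is a configuration of $N$. Each factor of $\tau$ containing $l$ requires $z$ to agree with its other arguments. One of them also carries the weight $\mu(y)\psi_N(z)$, with $\psi_N=1$ if $\tau=\{l\}$. Later factors containing $l$ read $x_N$ from $z$. Again the margin is preserved, and the claim follows.

Apply this change to every latent vertex, and let $\mathcal G$ be the chain graph of the final scheme. It is normal, and $\mathcal M(\Pi)\subseteq\overline{\mathcal M(\mathcal G)}$. Independence statements are preserved under limits, so Theorem 3.3 gives $\mathfrak I(\Pi)=\mathfrak I(\mathcal G)[_L$. □

Sadeghi (2016) describes margins of chain graphs by mixed graphs. For normal graphs the following description is enough.

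Write $\mathrm{an}(Q)=\mathrm{An}(Q)\cap O$. From now on, call a set $A\subseteq O$ ancestral if $\mathrm{an}(A)=A$. An observed vertex is *exposed* if it has a latent parent. Two observed vertices are *linked* if they are adjacent or have a common latent parent.

The *districts* of an ancestral set $A$ are its connected components, when two of its vertices are regarded as joined if they are neighbours or have a common latent parent. The *core* of a district $\Delta$ consists of the exposed vertices of $\Delta$ and the observed parents of vertices of $\Delta$. Let $H_A$ be the undirected graph on $A$ obtained from the adjacencies of $\mathcal G_A$ by making the core of every district complete.

**Lemma 4.3** *For normal $\mathcal G$, a statement $\langle X,Y\mid Z\rangle$ belongs to $\mathfrak I(\mathcal G)[_L$ if and only if $Z$ separates $X$ from $Y$ in $H_A$, where $A=\mathrm{an}(X\cup Y\cup Z)$.*

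**Proof:** Consider the moral graph on $A$ and its latent parents. If a district has latent parents, they form a connected component of the latent part of this graph, and the observed vertices adjacent to that component form the core. If it has none, it is one chain component, and its core is its parent set, which is complete. Every edge added between observed vertices by moralization lies in a core. Thus $H_A$ is obtained by replacing paths through latent vertices by edges. □

Cores, and hence the graphs $H_A$, increase with $A$. It follows that $u,v$ are inseparable exactly when they are adjacent in $H_{\mathrm{an}(\{u,v\})}$. In particular, linked vertices are inseparable. It also follows that a set $C$ which is complete in $H_{\mathrm{an}(C)}$ is unsplit.

### 4.2 Independence models containing no obstruction

**Lemma 4.4** *If $\mathcal G$ is normal and $\mathfrak I=\mathfrak I(\mathcal G)[_L$ contains no obstruction, then $\mathfrak I$ is the independence model of a chain graph on $O$.*

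**Proof:** Among the normal graphs representing $\mathfrak I$, choose $\mathcal G$ with the fewest exposed vertices. If there are none, delete $L$ and we are done. We suppose that there is one, and obtain a contradiction in three steps.

**Step 1: We may assume that inseparable vertices are linked.** Suppose $u,v$ are inseparable but not linked. Then both lie in the core of a district $\Delta$ of $\mathrm{an}(\{u,v\})$.

If $u\in\mathrm{an}(v)$, then $v$ has no child in $\mathrm{an}(\{u,v\})$, so it is an exposed vertex of $\Delta$. Add $u-v$ if they lie in one chain component, and $u\to v$ otherwise. Ancestral sets and districts are unchanged. In every ancestral set containing $v$, both vertices already belong to the core of the district of $v$. So no $H_A$ changes. The case $v\in\mathrm{an}(u)$ is symmetric.

Otherwise neither has a child in $\mathrm{an}(\{u,v\})$, so both are exposed vertices of $\Delta$. Give them a new common latent parent. Again no district or core changes.

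Neither operation exposes a vertex, so we may repeat them until all inseparable pairs are linked.

**Step 2: Some vertex is linked to the rest of a core.** Let $\Delta$ be a district of $O$ containing an exposed vertex, and let $\Gamma$ be its core. Every chain component in $\Delta$ contains an exposed vertex. Call such a component $\tau$ *terminal* if it is not contained in $\mathrm{an}(\Delta\setminus\tau)$. A terminal component contains no parent of a vertex of $\Delta$, and is disjoint from $\mathrm{an}(\Gamma\setminus\tau)$.

Choose one exposed vertex from each terminal component, and let $J$ be the set chosen. For $h\in J$, let $N(h)$ consist of $h$ and the vertices of $\Gamma$ linked to it. By terminality we have the following.

> $(*)$ Each $v\in N(h)\setminus\{h\}$ is a parent of $h$, is an exposed neighbour of $h$, or shares a latent parent with $h$. Hence $v$ lies in the core of the district of $h$ in every ancestral set containing both.

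Since $\Delta\subseteq\mathrm{an}(J)$, the set $J\cup\{q\}$ is unsplit for every $q\in\Gamma$. There is no obstruction (O1), so by Step 1 each of these sets is connected by links. Thus $J$ is connected by links, and $\Gamma=\bigcup_{h\in J}N(h)$.

Let $c,d\in J$ be linked. They lie in different terminal components, so they share a latent parent. Suppose there were vertices $a\in N(c)\setminus N(d)$ and $b\in N(d)\setminus N(c)$. These four vertices are distinct, and the pairs $a,d$ and $b,c$ are separable by Step 1. By $(*)$, each $C$ with $\{c,d\}\subseteq C\subseteq\{a,b,c,d\}$ lies in one core of $\mathrm{an}(C)$, and so is unsplit. This is an obstruction (O2). Therefore one of $N(c)$ and $N(d)$ contains the other.

Choose $h\in J$ with $N(h)$ as large as possible. If $h'\in J\cap N(h)$, then $N(h')\subseteq N(h)$. Since $J$ is connected by links, it follows that $J\subseteq N(h)$, and then that $N(h)=\Gamma$.

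**Step 3: The component of $h$ needs no latent parents.** Let $\tau$ be this component. Form $\mathcal G'$ by deleting the arrows from $L$ into $\tau$, joining all pairs in $\Gamma\cap\tau$ by undirected edges, and adding all arrows from $\Gamma\setminus\tau$ to $\Gamma\cap\tau$. Since $\tau$ is disjoint from $\mathrm{an}(\Gamma\setminus\tau)$, this is a normal chain graph. It has fewer exposed vertices than $\mathcal G$. We show that it also represents $\mathfrak I$.

Let $Q\subseteq O$ and $A=\mathrm{an}_{\mathcal G}(Q)$. If $A$ misses $\tau$, then neither $A$ nor $H_A$ is changed.

Suppose instead that $\tau\subseteq A$, and put $A'=A\cup\Delta$. By $(*)$ we have $\Gamma\subseteq A'$, so $A'$ is ancestral in both graphs. Every component of $\Delta\setminus\tau$ contains a parent of $\tau$ in $\mathcal G'$, so $\mathrm{an}_{\mathcal G'}(Q)=A'$.

The graph $H_{A'}$ is the same for $\mathcal G$ and $\mathcal G'$. Indeed, $\Gamma$ is complete in both versions. All new edges lie within $\Gamma$, as do the cores of the districts into which $\Delta$ breaks. Other districts are unchanged.

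It remains to compare $H_{A'}$ with $H_A$. By $(*)$, the set $\Gamma\cap A$ is complete in $H_A$. The districts of $A'$ other than $\Delta$ are districts of $A$, so $H_{A'}$ induces $H_A$ on $A$. An edge of $\mathcal G$ between $A$ and $\Delta\setminus A$ points away from $A$. Hence every vertex of $A$ which is adjacent in $H_{A'}$ to $A'\setminus A$ belongs to the complete set $\Gamma\cap A$. Any excursion of a path into $A'\setminus A$ can therefore be bypassed, and the two graphs have the same separations among subsets of $A$.

By Lemma 4.3, $\mathcal G'$ represents $\mathfrak I$, contrary to the choice of $\mathcal G$. □

### 4.3 Independence models containing an obstruction

Given an obstruction $B$, define a distribution $p^*$ on $\{0,1\}^O$. The variables outside $B$ are zero. For (O1), $x_B$ is uniform on the configurations of even parity. For (O2), it is uniform on the solutions of

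$$x_c+x_d\equiv x_ax_b\pmod 2 .\tag{2}$$

The second distribution is that of Popescu and Rohrlich (1994). Holding variables constant in order to derive inequalities follows Evans (2012), and both kinds of distribution are used in Evans (2023).

**Lemma 4.5** *Let $B$ be an obstruction in an independence model $\mathfrak I$.*

(a) *$p^*$ is a limit of binary distributions in $\mathcal P(\mathfrak I)$.*

(b) *If $\mathcal G$ is normal and $\mathfrak I\subseteq\mathfrak I(\mathcal G)[_L$, then $d(p,p^*)\ge1/32$ for all $p\in\mathcal M(\mathcal G)$.*

**Proof:** (a) Flip each bit independently with a small positive probability. The result is positive, and the variables outside $B$ are independent of each other and of $x_B$.

Take $\langle X,Y\mid Z\rangle\in\mathfrak I$. It certainly holds unless both $X$ and $Y$ meet $B$. In that case it splits $C=B\cap(X\cup Y\cup Z)$. So $C\ne B$ for (O1), and $C$ omits $c$ or $d$ for (O2). Either way the variables in $C$ are mutually independent, and the statement holds.

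(b) Suppose that $d(p,p^*)=\delta<1/32$. Write $p$ also for a positive extension to $O\cup L$ which factorizes according to $\mathcal G$. Put $W=O\setminus B$ and

$$q(x_{B\cup L})=\prod_\tau p\big(x_{\tau\setminus W}\mid x_{\mathrm{pa}(\tau)},x_{\tau\cap W}\big)\Big|_{x_W=0}.\tag{3}$$

This is a positive distribution which factorizes according to the induced subgraph $\mathcal G'$ on $B\cup L$. Comparing terms gives $q(x_{B\cup L})\ge p(x_{B\cup L},0_W)$. Hence the margins of $q$ and $p^*$ on $B$ are within distance $\delta$.

Deleting vertices only shrinks ancestral sets and moral graphs. So each separation in $\mathcal G$ remains valid in an induced subgraph, once the deleted vertices are dropped from it.

*Obstruction (O1).* No vertex of $B_1$ is linked to a vertex of $B_2$, so $x_{B_1}$ and $x_{B_2}$ are independent under $q$. Let $r_{ij}$ be the probability that both are binary, with parities $i$ and $j$. Then

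$$(\tfrac12-\delta)^2\le r_{00}r_{11}=r_{01}r_{10}\le\delta^2,$$

which is false.

*Obstruction (O2).* The sets $\{a,c,d\}$ and $\{b,c,d\}$ are unsplit. Hence $\mathcal G'$ has separations

$$\langle a,d\mid K\rangle\ \text{ with }K\subseteq\{b\},\qquad\langle b,c\mid K'\rangle\ \text{ with }K'\subseteq\{a\}.\tag{4}$$

In particular, neither $a,d$ nor $b,c$ are linked. We distinguish two cases in $\mathcal G'$.

*Case 1: $c,d$ are linked, and $c\in\mathrm{an}(\{a,d\})$ or $d\in\mathrm{an}(\{b,c\})$.* By symmetry, assume the former. Then $c$ is adjacent to $d$ in $H_{\mathrm{an}(\{a,d\}\cup K)}$, so $\langle a,\{c,d\}\mid K\rangle$ holds.

Let $r_{ij}$ be the probability that $x_a=i$, that $x_c,x_d$ are bits whose sum has parity $j$, and, if $K=\{b\}$, that $x_b=1$. Under $p^*$ we have $r_{00},r_{11}\ge1/4$ and $r_{01}=0$. Under $q$, therefore,

$$(\tfrac14-\delta)^2\le r_{00}r_{11}=r_{01}r_{10}\le\delta .$$

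This is false for $\delta<1/32$.

*Case 2: Case 1 does not hold.* Let $U$ be the set of common latent parents of $c$ and $d$. If $c,d$ are not linked, then $U$ is empty. If they are linked, then neither has a child or a neighbour, and they are the only children of $U$. In both situations $c,d$ are non-adjacent, and $x_U$ is independent of $(x_a,x_b)$.

Call an outcome *bad* unless it consists of four bits satisfying (2). Condition on a value of $x_U$ for which the probability of a bad outcome is at most $\delta$. The law of $(x_a,x_b)$ is unchanged. The conditional distribution factorizes according to the graph $\mathcal G''$ obtained by deleting $U$. In this graph (4) still holds, and $d$ is linked to no vertex except possibly $b$.

We claim that $\langle c,\{b,d\}\mid K'\rangle$ holds in $\mathcal G''$. Let $A=\mathrm{an}(\{b,c\}\cup K')$.

- If $d\in A$, then $d$ has a child or a neighbour, which must be $b$. So $d$ is adjacent to $b$ in $H_A$.
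- If $d\notin A$, then $A\cup\{d\}$ is ancestral. Either $d$ shares a latent parent with $b$, and is the only addition to the core of the district of $b$, or it forms a district whose core lies in $\{b,d\}$. So $H_{A\cup\{d\}}$ is obtained from $H_A$ by adding $d$, and joining it only to $b$ or to vertices adjacent to $b$.

In either situation, a path from $c$ to $\{b,d\}$ avoiding $K'$ gives a path from $c$ to $b$ in $H_A$ avoiding $K'$. This contradicts (4), and proves the claim.

Next we find a function $f$ such that $x_c\ne f(x_a)$ has probability at most $3\delta$.

If $K'=\{a\}$, let $f(x_a)$ be a most probable value of $x_c$ given $x_a$. Given $x_a,x_b,x_d$, at most one value of $x_c$ avoids a bad outcome, and the law of $x_c$ depends only on $x_a$. Hence $\Pr(x_c\ne f(x_a))\le\delta$.

If $K'=\emptyset$, let $f$ be constant, equal to a most probable value of $x_c$. When $x_b=0$, the outcome is bad unless $x_c=x_d$. Hence $\Pr(x_b=0)\Pr(x_c\ne f)\le\delta$. Since $\Pr(x_b=0)\ge\frac12-\delta\ge\frac13$, the bound follows.

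By symmetry there is a function $g$ such that $x_d\ne g(x_b)$ has probability at most $3\delta$. So the outcome $(x_a,x_b,f(x_a),g(x_b))$ is bad with probability at most $7\delta$. But it is bad for at least one of the four binary values of $(x_a,x_b)$, since otherwise adding the four congruences (2) would give $0\equiv1$. Thus $\frac14-\delta\le7\delta$, contradicting $\delta<1/32$. □

**Proof of Theorem 4.1:** By Lemmas 4.2 and 4.4, $\mathfrak I$ contains an obstruction. By Lemmas 4.2 and 4.5(b), its distribution $p^*$ is at distance at least $1/32$ from everything generated by a process entailing $\mathfrak I$. By Lemma 4.5(a), there is a binary member of $\mathcal P(\mathfrak I)$ at distance less than $1/32-1/33$ from $p^*$. □

### 4.4 Characterization of the conditional independence models which are generated by a process

The preceding results combine to give the main theorem.

**Theorem 4.6** *Let $\Sigma$ be any set of conditional independence statements on a finite set $O$, and let $\mathcal P(\Sigma)$ be the class of positive distributions, on all finite state spaces, that satisfy it. The following are equivalent:*

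(i) *$\mathcal P(\Sigma)=\mathcal P(\mathfrak I(\mathcal G))$ for a chain graph $\mathcal G$ on $O$;*

(ii) *$\mathcal P(\Sigma)$ is the class of positive distributions generated by some process;*

(iii) *every member of $\mathcal P(\Sigma)$ is within distance $1/33$ of a distribution generated by some process that entails $\Sigma$.*

*When these hold, the process in* (ii) *may be chosen without latent vertices or nested loops.*

**Proof:** Corollary 3.2 gives (i) $\Rightarrow$ (ii) and the last assertion.

Let $\overline\Sigma$ be the set of statements satisfied by all of $\mathcal P(\Sigma)$. By Theorem 3.3, a process whose positive distributions satisfy $\Sigma$ entails $\overline\Sigma$. This gives (ii) $\Rightarrow$ (iii), and shows that any process entailing $\Sigma$ entails $\overline\Sigma$.

Assume (iii). We first show that $\overline\Sigma$ is the independence model of a process.

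For a statement $\sigma=\langle X,Y\mid Z\rangle$, let $e_\sigma(p)$ be the distance between $p_{XYZ}$ and $p_{XZ}\,p_{Y|Z}$. If $q$ satisfies $\sigma$ and $d(p,q)\le\delta$, then

$$e_\sigma(p)\le d(p_{XYZ},q_{XYZ})+d(q_{XZ}\,q_{Y|Z},\,p_{XZ}\,q_{Y|Z})+d(p_Z\,q_{Y|Z},\,p_{YZ})\le\delta+\delta+2\delta .$$

For each $\sigma\notin\overline\Sigma$, choose a member of $\mathcal P(\Sigma)$ violating it. As in Geiger and Pearl (1993), their product belongs to $\mathcal P(\Sigma)$ and violates all these statements. Let $p$ be the product of $n$ independent copies of it. The distance between the $n$th powers of two different distributions tends to one. So for large $n$ we have $e_\sigma(p)>4/33$ for every $\sigma\notin\overline\Sigma$.

By (iii), some process $\Pi$ entailing $\Sigma$ generates a distribution within $1/33$ of $p$. That distribution violates every $\sigma\notin\overline\Sigma$. Hence $\mathfrak I(\Pi)=\overline\Sigma$.

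If $\overline\Sigma$ were not the independence model of a chain graph, Theorem 4.1 would give a member of $\mathcal P(\overline\Sigma)=\mathcal P(\Sigma)$ contradicting (iii). This proves (i). □

## 5 Discussion

The process of Corollary 3.2 also gives a meaning to intervention. Replacing the draws of a set $W$ by constants, and keeping the tests, yields the product in (3). This is the intervention formula that Lauritzen and Richardson (2002) derived from feedback. So these interventions cannot distinguish their dynamics from local selection.

Theorem 3.1(b) uses states that occur only in rejected samples. If the state spaces before selection are known, further constraints can appear (Evans and Didelez, 2015). Theorem 4.6 is unaffected if such states are forbidden. The process constructed for a chain graph does not need them, and entailment is unchanged because every specification is a limit of strictly positive ones.

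Our results have two main limits. First, they concern models defined by conditional independence, whereas the theorem of Evans (2023) covers all equality constraints in the absence of selection. We have not determined which processes with selection are free of inequality constraints in that wider sense. Second, our loops retain nothing from a rejected sample. Loops that carry values from one repetition to the next, and processes with branching, are not covered.
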